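# A Short Proof of the Local Convergence of the Coleman–Conn Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coleman and Conn showed that their projected DFP/BFGS method for equality constrained minimization converges locally at a 2-step Q-superlinear rate. We give a short, self-contained proof under the same assumptions: Lipschitz second derivatives, independent constraint gradients, second-order sufficiency, and a Lipschitz null space basis. One trace inequality covers both updates, and one induction yields convergence and the rate together. The initial matrix may be any symmetric positive definite matrix, provided the starting point is close enough to the solution; how close depends on that matrix.

## 1. Introduction

The local theory of the DFP and BFGS methods goes back to Broyden, Dennis and Moré [1973] and Dennis and Moré [1974]. It proceeds in two stages. First, a bounded deterioration estimate in a weighted Frobenius norm gives linear convergence. Then a finer form of that estimate shows that the matrices become accurate along the steps, which gives the superlinear rate.

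Coleman and Conn [1982] carried this theory over to the problem

$$\text{minimize } f(x)\quad\text{subject to } c_i(x)=0,\quad i=1,\dots,t, \tag{1.1}$$

where $x\in R^n$ and $t<n$. Their method updates a matrix $B_k$ of order $n-t$, which approximates the projected Hessian $H_*$ of the Lagrangian at the solution $x^*$. Their main result (Theorem 3.15) assumes that $(x^0,B_0)$ is close to $(x^*,H_*)$, and concludes that $x^k\to x^*$ with

$$\|x^{k+1}-x^*\|=o(\|x^{k-1}-x^*\|).$$

Its proof passes through sixteen intermediate statements and imports the matrix estimates of Dennis and Moré.

Related local analyses were given by Nocedal and Overton [1985] and Gilbert [1989]. Byrd and Nocedal [1991] treat reduced Hessian BFGS methods with a line search and allow any positive definite initial matrix. They use merit functions and the trace and log-determinant function of Byrd and Nocedal [1989]. For unconstrained problems, Rodomanov and Nesterov [2021, 2022] use functions of the latter kind to obtain explicit rates for DFP and BFGS with unit steps. All of these analyses take more work than the theorem of Coleman and Conn turns out to need.

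We measure the error in the matrix by

$$\operatorname{tr}(H_*^{-1}B)+\operatorname{tr}(B^{-1}H_*)-2(n-t). \tag{1.2}$$

This choice simplifies the proof in two ways.

First, (1.2) is unchanged when $B$ and $H_*$ are inverted, and inversion exchanges DFP with BFGS. A single trace computation therefore handles both updates, and bounds both $B_k$ and $B_k^{-1}$. We need no Frobenius norm estimates, determinants, or perturbation lemma for inverses.

Second, the decrease in (1.2) is exactly the kind of quantity that controls the 2-step error ratio. This lets us prove directly that **the 2-step ratios are square summable**. Convergence and the rate both follow from that one fact. There is no linear convergence stage, no separate characterization of superlinear convergence, and no need for $B_0$ to be near $H_*$.

Several ingredients are borrowed. The duality in Lemma 2.1 is classical (see Fletcher [1970]). Summing the decreases of a matrix potential is the method of Dennis and Moré and of Byrd and Nocedal. To our recollection, the sum of the two traces already appears in Ritter's [1979] analysis of unconstrained line search methods, and we claim no priority for it. Our quantity $\theta$ is the measure $\nu$ of Rodomanov and Nesterov [2021], and the use of the arithmetic-geometric mean inequality follows Rodomanov and Nesterov [2022]. What we contribute is the short argument that combines them.

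In section 2 we fix the assumptions and prove the trace inequality. In section 3 we state the algorithm, estimate one iteration, and prove the theorem. Section 4 contains some closing remarks. No result from the papers above is used in the proofs.

## 2. A Trace Inequality For Both Updates

### Definitions and Assumptions

Write $c=(c_1,\dots,c_t)^T$ and $C(x)=(\nabla c_1(x),\dots,\nabla c_t(x))$. A subscript $k$ or $*$ on $C$ or $Z$ denotes evaluation at $x^k$ or $x^*$. Norms are 2-norms, and "positive definite" includes symmetry. The following conditions are assumed throughout. Each is among the standing assumptions of Coleman and Conn.

**(A1)** The functions $f$ and $c_i$ have Lipschitz continuous second derivatives near $x^*$.

**(A2)** $c(x^*)=0$, the matrix $C_*$ has rank $t$, and $\nabla f(x^*)=C_*\lambda^*$ for some $\lambda^*\in R^t$.

**(A3)** Near $x^*$, the $n$ by $(n-t)$ matrix $Z(x)$ is Lipschitz continuous, and its columns are an orthonormal basis for the null space of $C(x)^T$.

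**(A4)** With $L=f-c^T\lambda^*$ and $W=\nabla^2L(x^*)$, the matrix $H_*=Z_*^TWZ_*$ is positive definite.

For $B$ positive definite and $\sigma=y^Ts>0$, put $P=I-sy^T/\sigma$. The two updates are

$$\mathrm{DFP}(B,s,y)=P^TBP+\frac{yy^T}{\sigma},\qquad \mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{\sigma}. \tag{2.1}$$

On expanding the first, these are formulae (3.5) and (3.5′) of Coleman and Conn.

In section 3 we shall scale $H_*$ to the identity. Accordingly, define

$$\Phi(B)=\operatorname{tr}(B+B^{-1}-2I),\qquad \theta(B,s)=\frac{\|B^{-1/2}(B-I)s\|}{\|s\|},$$

with $\theta(B,0)=0$. For a unit vector $s$,

$$\theta(B,s)^2=s^TBs+s^TB^{-1}s-2. \tag{2.2}$$

Each eigenvalue $\mu$ of $B$ contributes $\mu+\mu^{-1}-2\ge0$ to $\Phi(B)$. Hence $\Phi\ge0$, and $\Phi(B)\le\Lambda$ implies that $\|B\|$ and $\|B^{-1}\|$ are at most $\Lambda+2$. In particular, **the positive definite matrices with $\Phi(B)\le\Lambda$ form a compact set.**

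**Lemma 2.1**

If $B$ is positive definite and $y^Ts>0$, then both updates are positive definite, and

$$\mathrm{BFGS}(B,s,y)^{-1}=\mathrm{DFP}(B^{-1},y,s),\qquad \mathrm{DFP}(B,s,y)^{-1}=\mathrm{BFGS}(B^{-1},y,s).$$

**Proof:**

The quadratic form of the DFP update is $(Pz)^TB(Pz)+(y^Tz)^2/\sigma$. It vanishes only if $y^Tz=0$ and $z=Pz=0$, so this update is positive definite.

Let $G=\mathrm{BFGS}(B,s,y)$. Then $Gs=y$, and so $GP=B-Bss^TB/(s^TBs)$. Since $s^TP^T=0$,

$$G\cdot\mathrm{DFP}(B^{-1},y,s)=GPB^{-1}P^T+\frac{Gss^T}{\sigma}=P^T+\frac{ys^T}{\sigma}=I.$$

This proves the first identity and shows that $G$ is positive definite. The second identity is the first applied to $(B^{-1},y,s)$. □

**Lemma 2.2**

For each $\Lambda>0$ there is a constant $K_0$ with the following property. Let $B$ be positive definite with $\Phi(B)\le\Lambda$, let $s\ne0$, and let $\|y-s\|\le\frac12\|s\|$. Then either update $B_+$ in (2.1) is defined and positive definite, and

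$$\Phi(B_+)+\theta(B,s)^2\le\Phi(B)+K_0\frac{\|y-s\|}{\|s\|}. \tag{2.3}$$

**Proof:**

Multiplying $s$ and $y$ by a common positive scalar changes nothing, so take $\|s\|=1$. Then $y^Ts\ge\frac12$, and Lemma 2.1 applies.

Suppose first that $y=s$. For any positive definite $A$ we have $s^TAs\le\|As\|$, and therefore

$$\operatorname{tr}\mathrm{DFP}(A,s,s)=\operatorname{tr}A-s^TAs+1,$$

$$\operatorname{tr}\mathrm{BFGS}(A,s,s)=\operatorname{tr}A-\frac{\|As\|^2}{s^TAs}+1\le\operatorname{tr}A-s^TAs+1.$$

By Lemma 2.1, $B_+$ is one of these updates with $A=B$, and $B_+^{-1}$ is the other with $A=B^{-1}$. Adding the two bounds and using (2.2) gives $\Phi(B_+)\le\Phi(B)-\theta(B,s)^2$.

For general $y$, note that $\Phi(B_+)$ is a smooth function of $(B,s,y)$ wherever $B$ is positive definite and $y^Ts>0$. Its gradient with respect to $y$ is thus bounded, by $K_0$ say, on the compact set where $\Phi(B)\le\Lambda$, $\|s\|=1$ and $\|y-s\|\le\frac12$. The mean value theorem on the segment from $s$ to $y$ now gives (2.3). □

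## 3. The Algorithm and Its Convergence

Given $x^k$ and a positive definite matrix $B_k$, the method of Coleman and Conn sets $\lambda^k=(C_k^TC_k)^{-1}C_k^T\nabla f(x^k)$ and computes

$$s^k=-B_k^{-1}Z_k^T\nabla f(x^k),\qquad h^k=Z_ks^k, \tag{3.1}$$

$$y^k=Z_k^T\left[\nabla f(x^k+h^k)-C(x^k+h^k)\lambda^k-\nabla f(x^k)\right], \tag{3.2}$$

$$B_{k+1}=\mathrm{DFP}(B_k,s^k,y^k)\ \text{ or }\ \mathrm{BFGS}(B_k,s^k,y^k), \tag{3.3}$$

$$v^k=-C_k(C_k^TC_k)^{-1}c(x^k+h^k), \tag{3.4}$$

$$x^{k+1}=x^k+h^k+v^k. \tag{3.5}$$

If $s^k=0$, then (3.3) is replaced by $B_{k+1}=B_k$. Coleman and Conn also allow $c(x^k)$ in place of $c(x^k+h^k)$ in (3.4). Our proof covers both versions, with either update.

Let $M=H_*^{-1/2}$, and replace $Z(x)$, $B_k$, $s^k$, $y^k$ by

$$Z(x)M,\qquad MB_kM,\qquad M^{-1}s^k,\qquad My^k.$$

Relations (3.1)–(3.5) are preserved, and the points $x^k$ are unchanged. The new $Z(x)$ is still a Lipschitz basis for the null space, and we shall not use orthonormality. **We may therefore assume in the proofs that $Z_*^TWZ_*=I$.** With this scaling, put

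$$e_k=\|x^k-x^*\|,\qquad w^k=C_*^T(x^k-x^*),\qquad \theta_k=\theta(B_k,s^k).$$

The next lemma contains everything we need to know about a single iteration.

**Lemma 3.1**

For each $\Lambda>0$ there are constants $\delta>0$ and $K\ge1$ with the following property. If $e_k\le\delta$ and $B_k$ is positive definite with $\Phi(B_k)\le\Lambda$, then iteration $k$ is well defined, $B_{k+1}$ is positive definite, and

$$e_{k+1}\le Ke_k,\qquad \|w^{k+1}\|\le Ke_k^2, \tag{3.6}$$

$$e_{k+1}\le K\left(\theta_ke_k+\|w^k\|+e_k^2\right), \tag{3.7}$$

$$\Phi(B_{k+1})+\theta_k^2\le\Phi(B_k)+Ke_k. \tag{3.8}$$

**Proof:**

Drop the index $k$, write $+$ for $k+1$, and let $d=x-x^*$. The constants in the $O$-terms depend only on the problem and on $\Lambda$, which bounds $\|B\|$ and $\|B^{-1}\|$. All points that occur will be within $O(e)$ of $x^*$, so for small $\delta$ they lie where (A1) and (A3) hold and $(C^TC)^{-1}$ is bounded.

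*Part 1: the bounds (3.6).* Since $Z^TC=0$ and $\nabla L(x^*)=0$,

$$-Bs=Z^T\nabla L(x)=Z_*^TWd+O(e^2). \tag{3.9}$$

Thus $s$ and $h$ are $O(e)$. Because $C^Th=0$, Taylor's theorem shows that $c(x+h)$ and $c(x)$ are both $w+O(e^2)$. For either version of (3.4), then,

$$C^Tv=-w+O(e^2),\qquad v=O(\|w\|+e^2)=O(e).$$

It follows that $d_+=d+h+v=O(e)$. Since $C_*=C+O(e)$, we also have

$$w_+=w+C^T(h+v)+O(e^2)=O(e^2).$$

*Part 2: the bound (3.7).* By (3.9) and $Z_*^TWZ=I+O(e)$,

$$Z_*^TWd_+=Z_*^TW(d+Zs+v)=(I-B)s+O(\|w\|+e^2).$$

Here $\|(I-B)s\|\le\|B\|^{1/2}\,\theta\,\|s\|=O(\theta e)$. The linear map $p\mapsto(Z_*^TWp,\;C_*^Tp)$ is injective: if $C_*^Tp=0$, then $p=Z_*u$ for some $u$, and $Z_*^TWp=u$. Consequently

$$e_+=O\left(\|Z_*^TWd_+\|+\|w_+\|\right)=O(\theta e+\|w\|+e^2).$$

*Part 3: the bound (3.8).* If $s=0$, then $B_+=B$ and $\theta=0$, so there is nothing to prove. Otherwise let $\ell=f-c^T\lambda$, with $\lambda=\lambda^k$ held fixed. Since

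$$\lambda-\lambda^*=(C^TC)^{-1}C^T\nabla L(x)=O(e),$$

we have $\nabla^2\ell=W+O(e)$ on the segment from $x$ to $x+h$. Using $Z^TC\lambda=0$ in (3.2),

$$y=Z^T[\nabla\ell(x+h)-\nabla\ell(x)]=Z^TWZs+O(e\|s\|)=s+O(e\|s\|).$$

For small $\delta$, Lemma 2.2 applies. It shows that $B_+$ is defined and positive definite, and it gives (3.8). □

We can now prove the main result.

**Theorem 3.2**

Assume (A1)–(A4), and let $\mathcal B$ be any compact set of positive definite matrices of order $n-t$. There are positive constants $\epsilon_0$, $K$ and $R$ such that the following holds whenever $\|x^0-x^*\|\le\epsilon_0$ and $B_0\in\mathcal B$. Algorithm (3.1)–(3.5) is well defined, every $B_k$ is positive definite, and there are numbers $\rho_k\ge0$ with

$$e_{k+1}\le\rho_ke_{k-1}\quad(k\ge1),\qquad \sum_{k\ge1}\rho_k^2\le R^2. \tag{3.10}$$

Moreover,

$$e_k\le K\left(R/\sqrt i\,\right)^ie_0,\qquad i=\lfloor k/2\rfloor, \tag{3.11}$$

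where the power is read as $1$ when $i=0$. In particular, $x^k$ converges to $x^*$ at a 2-step Q-superlinear rate.

**Proof:**

After scaling, let $\Lambda=1+\max_{\mathcal B}\Phi$. Take $K$ and $\delta$ from Lemma 3.1, and reduce $\delta$ so that $K\delta\le1$. Define

$$R^2=8K^6(\Lambda+1),\qquad S=\sum_{i\ge0}\left(R/\sqrt i\,\right)^i<\infty,\qquad \epsilon_0=\frac{\delta}{2KS}.$$

We show by induction on $m$ that $x^0,\dots,x^m$ are defined and

$$e_0+\dots+e_m\le\delta. \tag{3.12}$$

This is clear for $m=0$. Assume it for some $m$, and apply Lemma 3.1 for $k=0,\dots,m$ in turn. At each stage, summing (3.8) gives

$$\Phi(B_{k+1})+\sum_{j=0}^k\theta_j^2\le\Phi(B_0)+K\delta\le\Lambda,$$

which permits the next application. Thus $x^{m+1}$ is defined, and $\theta_0^2+\dots+\theta_m^2\le\Lambda$.

For $1\le k\le m$, insert (3.6), with $k-1$ in place of $k$, into (3.7). This yields

$$e_{k+1}\le\rho_ke_{k-1},\qquad\text{where }\rho_k=2K^3(\theta_k+e_{k-1}).$$

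Furthermore,

$$\sum_{k=1}^m\rho_k^2\le8K^6(\Lambda+\delta^2)\le R^2.$$

By the arithmetic-geometric mean inequality, a product of $i$ of these numbers with distinct indices is at most $(R/\sqrt i\,)^i$. For $k\le m+1$, we may step down from $e_k$, two indices at a time, to $e_0$ or to $e_1\le Ke_0$. This gives (3.11) for all such $k$. Hence

$$e_0+\dots+e_{m+1}\le2KSe_0\le\delta,$$

and the induction is complete.

The bounds just obtained therefore hold for every $m$, which proves (3.10) and (3.11). Finally, (3.11) gives $e_k\to0$, and (3.10) gives $\rho_k\to0$. □

The theorem of Coleman and Conn is a special case. They use the norm $\|Q\|_M=\|MQM\|_F$, where $M=H_*^{-1/2}$ and $F$ denotes the Frobenius norm.

**Corollary 3.3** (Coleman and Conn [1982], Theorem 3.15)

Assume (A1)–(A4). There are positive scalars $\epsilon_0$ and $\Delta$ such that, if $B_0$ is positive definite, $\|x^0-x^*\|\le\epsilon_0$ and $\|B_0-H_*\|_M\le\Delta$, then the iterates of (3.1)–(3.5) converge to $x^*$ at a 2-step Q-superlinear rate.

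**Proof:**

Take $\Delta=\frac12$. The symmetric matrices $B$ with $\|B-H_*\|_M\le\frac12$ form a compact set. They are positive definite, since the eigenvalues of $MBM$ lie in $[\frac12,\frac32]$. Apply Theorem 3.2 to this set. □

## 4. Conclusions

The theorem of Coleman and Conn follows from a trace inequality, Taylor expansion of one iteration, and one induction. Under (A1)–(A4), the same argument admits any positive definite initial matrix (take $\mathcal B=\{B_0\}$) and gives the bound (3.11). The choice of update, and of the version of (3.4), may change from one iteration to the next. Since $\Phi$ is convex, (2.3) also holds for every convex combination of the two updates, and so does Theorem 3.2.

The result remains local. The radius $\epsilon_0$ depends on $\mathcal B$, and we have made no attempt to obtain good constants. The Lipschitz continuity of $Z(x)$ is assumed here, as it is in the original theorem. Finally, Byrd [1985] has shown by example that methods of this type need not converge Q-superlinearly in one step.

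## REFERENCES

C.G. Broyden, J.E. Dennis and J.J. Moré [1973], On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl., 12, 223–245.

R.H. Byrd [1985], An example of irregular convergence in some constrained optimization methods that use the projected Hessian, Mathematical Programming, 32, 232–237.

R.H. Byrd and J. Nocedal [1989], A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26, 727–739.

R.H. Byrd and J. Nocedal [1991], An analysis of reduced Hessian methods for constrained optimization, Mathematical Programming, 49, 285–323.

T.F. Coleman and A.R. Conn [1982], On the local convergence of a quasi-Newton method for the nonlinear programming problem, TR 82-509, Department of Computer Science, Cornell University. Journal version: SIAM J. Numer. Anal., 21 (1984), 755–769. Our numbering refers to the report.

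J.E. Dennis and J.J. Moré [1974], A characterization of superlinear convergence and its application to quasi-Newton methods, Math. of Computation, 28, 549–560.

R. Fletcher [1970], A new approach to variable metric algorithms, Computer Journal, 13, 317–322.

J.C. Gilbert [1989], On the local and global convergence of a reduced quasi-Newton method, Optimization, 20, 421–450.

J. Nocedal and M.L. Overton [1985], Projected Hessian updating algorithms for nonlinearly constrained optimization, SIAM J. Numer. Anal., 22, 821–850.

K. Ritter [1979], Local and superlinear convergence of a class of variable metric methods, Computing, 23, 287–297.

A. Rodomanov and Yu. Nesterov [2021], New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl., 188, 744–769.

A. Rodomanov and Yu. Nesterov [2022], Rates of superlinear convergence for classical quasi-Newton methods, Mathematical Programming, 194, 159–190.
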